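# Rational Inattention Is Nearly Free for Every Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information-acquisition game of Soloviev and Halpern, an agent performs $k$ noisy tests on the variables of a Boolean formula and then guesses its value. They found that for some formulae it is optimal to ignore relevant variables. We show that near-optimal inattention is universal. Suppose that the variables are independent, that each test is correct with probability $1/2+\alpha$, and let $T=\max(1,4k\alpha^2)$. For every formula there is an $\epsilon$-optimal strategy that uses the same budget, tests only $N=\tilde O(T^2/\epsilon^2)$ variables, and chooses what to test only $N$ times. For given $T$, this bound depends on neither the number of variables nor the number of tests. The strategy is obtained from an optimal one by a simple filter that never looks at the formula, and among such filters the bound is optimal up to logarithmic factors. As a consequence, an $\epsilon$-optimal strategy can be computed in time $2^{\tilde O(T^2/\epsilon^2)}$ times a fixed polynomial.

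## 1 Introduction

An agent who can afford many unreliable observations must decide how thinly to spread them. The choice arises in situations such as these:

- An inspector can take a million quick readings in a plant with a million components. A reading is only slightly better than a coin toss. She can take one from each component, study a few components closely, or let early readings direct later ones.
- An analyst must decide whether a rule with many conditions applies. Each condition can be checked by polling, one respondent at a time, and the number of respondents is fixed.

Soloviev and Halpern [12] model such problems as a game in which an agent tests the variables of a formula $\varphi$ and then guesses its value. Their central observation is that optimal play can exhibit *rational inattention* (RI): the agent ignores a variable that is as relevant as one he tests. They detect RI in about 15% of the formulae in four variables and about 5% of a sample in nine variables. They ask for results that apply to arbitrary formulae, and for good strategies that can be found faster than by brute force.

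We address both questions with one theorem. A test that is correct with probability $1/2+\alpha$ carries at most $4\alpha^2$ bits, so $k$ tests carry at most $T=4k\alpha^2$ bits. This alone does not limit attention. When $\alpha$ is small, one bit can be spread over arbitrarily many variables, and exact optimality can require spreading it (Example 2.2).

We show that, for independent variables, such spreading is never worth much. For $T\ge1$, every strategy can be replaced by one that performs no more tests and groups them into at most $N$ blocks, each devoted to one variable. The expected payoff changes by at most

$$42\,T\sqrt{\frac{\ln 2N}{N}}$$

times the range of the payoffs. The replacement does not depend on $\varphi$, and works for all formulae at once. It amounts to ignoring a variable until one has wanted to test it sufficiently often, and making up the outcomes in the meantime.

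Thus a limit on information, as in Sims's account of RI [11], makes it nearly optimal to attend to few variables, as agents do in Gabaix's account [5]. The theorem also gives an approximation scheme for the game whose running time is polynomial for fixed $T$ and $\epsilon$.

**Organisation.** Section 2 recalls the game and gives an example, whose calculations are in Appendix A. Section 3 states the main theorem and compares it with earlier work; the proof is in Appendix B. Section 4 gives the approximation scheme. Section 5 shows that the quadratic bound cannot be improved by a method that is blind to the formula and the strategy; the proof is in Appendix C.

## 2 Information-acquisition games

We write truth values as $\pm1$. The game $G(\varphi,D,k,\vec\alpha,g,b)$ of [12] has the following parameters:

- a formula $\varphi$ in the variables $v_1,\dots,v_n$;
- a prior $D$ on assignments $x\in\{\pm1\}^n$;
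- a bound $k$ on the number of tests;
- accuracies $\alpha_i\in[0,1/2]$;
- payoffs $g>0>b$.

Put $\gamma_i=2\alpha_i$. Nature draws $x$ from $D$, and the agent chooses tests adaptively. A test of $v_i$ returns a value in $\{\pm1\}$ with mean $\gamma_ix_i$, with fresh noise each time. The agent then guesses $\varphi(x)$ or declines to guess. He receives $g$ for a correct guess, $b$ for a wrong one, and $0$ if he declines.

We let the agent stop testing early. This changes nothing, since he can spend the remaining tests on one variable (one already tested, if there is any) and disregard the outcomes. We write $U(\sigma)$ for the expected payoff of a strategy $\sigma$. We call $\sigma$ *$\epsilon$-optimal* if $U(\sigma)$ is within $\epsilon(g-b)$ of the optimum.

As in the definition of RI in [12], we assume that **$D$ is a product distribution**, and we write $\mu_i=\mathbb E x_i$. The likelihood of a sequence of outcomes is a product of factors that each involve one $x_i$. Hence every posterior is a product distribution, and a test of $v_i$ changes only the posterior of $x_i$.

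**Definition 2.1.** A strategy has *information cost at most $T$* if, on every sequence of outcomes, the variables $v_{i_1},v_{i_2},\dots$ that it tests satisfy $\sum_t\gamma_{i_t}^2\le T$. It has *attention at most $N$* if it never tests more than $N$ distinct variables in one play of the game. ∎

If all accuracies equal $\alpha$, every strategy has information cost at most $4k\alpha^2$.

**Example 2.2.** Let $k$ be odd, let $D$ be uniform, and let $g=1$ and $b=-1$. There are $2^a\ge k$ data variables of accuracy $\alpha\in(0,1/2)$, and $a$ address variables of accuracy $0$. The formula is the value of the data variable that the address selects. Every optimal strategy spends its first $(k+1)/2$ tests on distinct variables (see Appendix A). This holds however small $k\alpha^2$ is. ∎

So information cost does not bound the attention of exactly optimal strategies. We next show that it does bound the attention needed to come close to the optimum.

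## 3 Rational inattention

We place a filter between a strategy and the world. The strategy requests tests, and the filter supplies outcomes.

**Definition 3.1.** Given $T$ and $N$, let $h=\sqrt{T/N}$ and $s_i=\lfloor h^2/\gamma_i^2\rfloor+1$, with $s_i=\infty$ if $\gamma_i=0$. The *filtered strategy* $\sigma^N$ runs $\sigma$ and answers its requests as follows.

- The first $s_i-1$ requests for $v_i$ are *early*. Each is answered, without any test, by an independent $\pm1$ coin of mean $\gamma_i\mu_i$.
- At request number $js_i$ for $v_i$, where $j\ge1$, the filter performs a *block* of $s_i$ tests of $v_i$. Their outcomes answer that request and the next $s_i-1$ requests for $v_i$.

At the end, $\sigma^N$ takes the action that $\sigma$ takes. ∎

**Theorem 3.2.** *Let $D$ be a product distribution, let $T\ge1$, and let $N\ge4T$. Suppose that $\sigma$ performs at most $k$ tests and has information cost at most $T$. Then:*

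*(a) $\sigma^N$ performs at most $k$ tests, in at most $N$ blocks, and so has attention at most $N$;*

*(b) for every formula $\varphi$ and all payoffs $g>0>b$,*

$$|U(\sigma^N)-U(\sigma)|\le42\,(g-b)\,T\sqrt{\frac{\ln2N}{N}}.$$

*Proof sketch.* For (a), the tests saved on early requests pay for the unused part of each variable's last block.

For (b), we cannot argue that the filter goes unnoticed on each assignment. All the requests of $\sigma$ may be early, and then an observer who knows $x$ can detect the filter once $T$ is large. Instead, we move continuously from invented outcomes to real ones and differentiate the probability of each action given $x$. The derivative is a sum with one term per variable. We compute its mean square by running $\sigma$ twice on the same assignment.

The diagonal terms contribute $O(h^2)$. The cross terms are bounded by what an observer who sees both runs, but not $x$, can detect. Such an observer can expose the invented outcomes for $v_i$ only by comparing them with other outcomes for $v_i$, and the total information cost of these is at most $2T$. The cross terms therefore contribute $\tilde O(h^2T)$. The full proof is in Appendix B. ∎

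Applying the theorem to an optimal strategy gives the following.

**Corollary 3.3.** *Suppose that all accuracies equal $\alpha$. Let $T=\max(1,4k\alpha^2)$ and $0<\epsilon\le1$. For every formula, product prior and choice of payoffs, there is an $\epsilon$-optimal strategy whose tests form at most*

$$N=O\!\left(\frac{T^2}{\epsilon^2}\log\frac{2T}{\epsilon}\right)$$

*blocks of equal length, each devoted to one variable.*

To compare this with the notion of RI in [12], suppose that all variables are equally relevant and that $n>N$. Once any unused tests are spent, in *every* history the strategy tests some variable at least $k/N$ times and never tests another, equally relevant, one. The payoffs need not be tuned to $k$, as they are in [12].

The corollary also bears on the division of labour, which [12] raises as a direction for future work. The tests in a block can be shared among any number of agents. A team can therefore play $\epsilon$-optimally, with no extra tests, while conferring only $N$ times.

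The closest earlier work is in query complexity. Ben-David and Blais [1] study algorithms that pay $\gamma^2$ for a query of bias $\gamma$, and Gross [6] studies a related model for product priors. Ben-David and Blais batch weak queries into stronger ones, wasting up to one batch per variable (see also [4]). Because of this waste, their batches must shrink as $n$ grows. Our blocks are a form of the same idea. What is new is that the first batch of every variable can be invented, which removes the waste and the dependence on $n$.

Pednekar and Podder [10] recently proved that a bounded-error noisy algorithm of cost $T$ for a partial Boolean function can be replaced by $O(T\log(n+1))$ exact queries. Their result needs no independence assumption and is linear in $T$. However, it depends on $n$, and implementing the exact queries by noisy tests multiplies the number of tests by logarithmic factors. An agent with a fixed budget cannot do that. Theorem 3.2 keeps the budget exactly.

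Two other results have a similar flavour in different models. Kol [7] compresses communication protocols over product distributions at a cost roughly quadratic in their information content. Krylov [8] approximates controlled diffusions in a fixed dimension by piecewise constant policies.

As for the proof, interpolating and then squaring by means of two copies is standard in the theory of spin glasses [13]. Benjamini, Schramm and Wilson [2] compare two runs of a query algorithm to bound the probability that a bit is read.

## 4 Determining near-optimal strategies

Backward induction on the full game involves $3\cdot2^n(2n)^k$ leaves [12]. Corollary 3.3 lets us confine the exponential dependence to $T$ and $\epsilon$. We count arithmetic operations and draws of biased coins at unit cost.

**Theorem 4.1.** *In the setting of Corollary 3.3, a randomised algorithm finds an $\epsilon$-optimal strategy, with probability at least $2/3$, in time*

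$$N^{O(N)}\cdot\mathrm{poly}(n,k,|\varphi|),\qquad N=O\!\left(\frac{T^2}{\epsilon^2}\log\frac{2T}{\epsilon}\right).$$

*It uses $\varphi$ only by evaluating it on assignments.*

After the reduction to blocks, the proof smooths the formula and prunes variables of low influence. We borrow this idea from work on learning decision trees [3].

*Proof.* Scale the payoffs so that $g-b=1$. Choose $N\ge1/\epsilon$, of the stated order, so that the loss in Theorem 3.2 is at most $\epsilon/4$. Put $\delta=\epsilon/(8N)$. We simplify the game in four steps.

*Blocks.* Let $s$ be the block length. Allow at most $B=\lfloor k/s\rfloor\le N$ rounds. In each, the agent picks a variable and sees the number $c$ of positive outcomes in $s$ tests. Given $c$, the order of the outcomes is uniformly random, so he can simulate it. This step loses at most $\epsilon/4$.

*Rounding.* When the variable has value $\pm1$, write the probability of $c$ as $Q(c)(1\pm w(c))$, where $|w(c)|\le1$. Partition $[-1,1]$ into $\lceil2/\delta\rceil$ intervals of length at most $\delta$. Tell the agent only which interval contains $w(c)$.

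He can draw a substitute for $c$ from $Q$ conditioned on that interval. The substitute has law $Q(c)(1\pm\bar w(c))$, where $\bar w(c)$ is the $Q$-average of $w$ on the interval. This is within total variation distance $\delta/2$ of the true law, so rounding loses at most $N\delta/2$.

*Smoothing.* Obtain $\tilde x$ from $x$ by resampling each coordinate from the prior with probability $\delta$. Score guesses against $\varphi(\tilde x)$ instead of $\varphi(x)$. Since $(x,\tilde x)$ is exchangeable, this is equivalent to testing $\tilde x$ and scoring against $\varphi(x)$. Runs on $x$ and $\tilde x$ can be coupled to agree unless a tested variable was resampled. So the payoff of every strategy with at most $N$ rounds changes by at most $N\delta$.

With $f(x)=\mathbb E[\varphi(\tilde x)\mid x]$, a guess $a\in\{\pm1\}$ now earns $(g+b+af(x))/2$.

*Pruning.* At a history $H$, define for each untested variable

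$$\iota_i(H)=\mathbb E\big[(f(x)-f(x^{(i)}))^2\mid H\big],$$

where $x^{(i)}$ is $x$ with coordinate $i$ resampled. The untested coordinates still have their prior distribution. Fixing the tested coordinates and using the orthogonal decomposition in the others [9, Chapter 8] gives

$$\sum_i\iota_i(H)\le2\max_{j\ge0}j(1-\delta)^{2j}\le1/\delta.$$

Estimate each $\iota_i(H)$ to within $\delta^2/3$. At $H$, permit the agent to stop, to choose a variable already tested, or to choose one whose estimate is at least $2\delta^2/3$. At most $N+3/\delta^3$ variables are permitted, and every other variable has $\iota_i(H)<\delta^2$.

Let $V(H,r)$ be the value with $r$ rounds left and no pruning, and let $V'(H)$ be the value in the pruned tree. We claim that

$$V(H,r)\le V'(H)+r\delta/2\qquad\text{whenever } r\le B-|H|.$$

We use induction on $r$. If the optimal first move is permitted, the claim follows at once from the induction hypothesis or, for stopping, from the definition of $V'$.

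Otherwise the optimal first move is a variable $v_i$ with $\iota_i(H)<\delta^2$. The agent can draw a private copy of $x_i$ and simulate all blocks for $v_i$ himself. This takes at most $r-1$ real rounds and loses at most $\frac12\mathbb E[|f(x)-f(x^{(i)})|\mid H]\le\delta/2$. Hence $V(H,r)\le V(H,r-1)+\delta/2$, and the claim follows.

The pruned tree has $N^{O(N)}$ nodes. At each node, estimate the payoffs for stopping to within $\epsilon/8$, and then use backward induction. The total loss is at most

$$\epsilon/4+N\delta/2+2N\delta+N\delta/2+\epsilon/4<\epsilon.$$

Every estimated quantity is the mean of a bounded random variable that can be sampled from a product posterior with at most four evaluations of $\varphi$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(N,\log n)$ samples for each make all estimates accurate with probability at least $2/3$. The algorithm aborts if some node has too many permitted variables. ∎

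## 5 How much attention is needed?

Definition 3.1 treats the strategy as a black box. No other such construction does substantially better.

**Definition 5.1.** A *filter* for $(D,\vec\alpha,k)$ is a randomised procedure that answers test requests one at a time, performing at most $k$ real tests of its own choosing. It is given neither the formula nor the strategy. It has *attention at most $N$* if its real tests involve at most $N$ variables. It has *loss at most $\epsilon$* if, for all formulae, payoffs and strategies with at most $k$ tests, it lowers the expected payoff by at most $\epsilon(g-b)$. ∎

**Theorem 5.2.** *There are constants $c,C>0$ such that the following holds whenever $0<\epsilon\le1/36$ and $T\ge C\ln(1/\epsilon)$. There are $n$, $k$ and a common accuracy $\alpha$, with $4k\alpha^2\le T$, such that every filter for the uniform prior with loss at most $\epsilon$ needs attention at least*

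$$\frac{c\,T^2}{\epsilon^2\ln(T/\epsilon)}.$$

*Proof sketch.* The strategy tests every variable once. It then reads a secret set of variables carefully, and guesses only if most of these agree with their first outcomes. The formula is a random function of the secret variables, so the filter must report their values correctly. Its first answers must therefore be correlated with the truth, and it can achieve this within its budget only by testing many variables. The details are in Appendix C. ∎

Independence cannot be dropped from Theorem 3.2. Ben-David and Blais [1] give a partial function that can be computed with high probability at information cost $O(\log m)$, but requires $\Omega(\sqrt{m\log m})$ exact queries. A strategy with attention $N$ can be simulated by $N$ exact queries. By Yao's minimax principle, there are thus correlated priors for which constant loss requires attention $2^{\Omega(T)}$.

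## 6 Conclusion

When the variables are independent, an agent loses little by attending to a number of variables that is polynomial in his information budget. This holds for every formula, requires no extra tests, and gives an approximation scheme for the game.

Two questions remain. First, Theorem 5.2 applies only to filters, and a construction that exploits the formula may need less attention. An XOR of $\Theta(T/\log T)$ variables can be evaluated reliably within the budget, but only by testing all of them. So for small constant $\epsilon$, the worst-case attention needed for $\epsilon$-optimality lies between $\Omega(T/\log T)$ and $O(T^2\log T)$.

Second, Soloviev and Halpern conjecture that exactly optimal strategies exhibit a weak form of RI for every formula other than XORs and their negations. That conjecture concerns a fixed accuracy with $k\to\infty$, and our results do not decide it.

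## Appendix A. Calculations for Example 2.2

Let $\gamma=2\alpha$, let $m_i$ be the posterior mean of the $i$th data variable, and let $Z=\sum_im_i/\gamma$. The best final action earns $\gamma|Z|/2^a$.

A test of a data variable with posterior mean $m$ changes that mean by

$$\pm\frac{\gamma(1-m^2)}{1\pm\gamma m}.$$

Always $m=0$ or $|m|\ge\gamma$, so $1-m^2\le1-\gamma|m|$. Each increment of $Z$ therefore has mean zero and lies in $[-1,1]$. It is uniform on $\{\pm1\}$ exactly when a data variable with $m=0$ is tested.

Let $W_t$ be a sum of $t$ independent fair signs, and let $w_t(z)=\mathbb E|z+W_t|$. This function is convex, and untested data variables never run out. By induction, the value with $t$ tests left is $\gamma w_t(Z)/2^a$.

Suppose that the first $j\le(k-1)/2$ tests were of distinct data variables. Then $|Z|\le j\le k-1-j$. Since $k$ is odd, $Z$ is an integer with the same parity as $k-1-j$. So $w_{k-1-j}$ has a corner at $Z$, and any increment other than a fair sign is strictly worse. The next test must therefore be of a new data variable. ∎

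## Appendix B. Proof of Theorem 3.2

Suppose that $\sigma$ makes $r_i$ requests for $v_i$. Then $\sigma^N$ performs $\lfloor r_i/s_i\rfloor$ blocks on $v_i$, and hence at most $r_i$ tests of it. Since $s_i\gamma_i^2>h^2$ when $\gamma_i>0$, the number of blocks is at most

$$\sum_ir_i\gamma_i^2/h^2\le T/h^2=N.$$

This proves (a).

For (b), we may fix the internal randomness of $\sigma$ and assume that it is deterministic. We pad each run to length $k$ with steps at which nothing happens. We repeatedly use two facts:

- the early requests for any one variable have total information cost at most $h^2$;
- a variable with an early request has $\gamma_i\le h\le1/2$.

### B.1 Interpolation

For $\theta\in[0,1]$, put $z_i=(1-\theta)\mu_i+\theta x_i$. Let $P_{\theta,x}$ be the law of a run of $\sigma$ in which early requests for $v_i$ have outcomes of mean $\gamma_iz_i$ and later requests have outcomes of mean $\gamma_ix_i$. Thus $P_{1,x}$ describes the unfiltered run and $P_{0,x}$ describes the filtered one.

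Encode the final action by a vector $o$, equal to $(1,0)$ for "true", $(0,1)$ for "false", and $(0,0)$ for no guess. Let $p_\theta(x)=\mathbb E_{\theta,x}[o]$. The expected payoff on $x$ is the inner product of $p_\theta(x)$ with $(g,b)$ or $(b,g)$, and both vectors have length at most $g-b$. Hence

$$|U(\sigma)-U(\sigma^N)|\le(g-b)\int_0^1\Big(\mathbb E_{x\sim D}\,|\partial_\theta p_\theta(x)|^2\Big)^{1/2}\,d\theta.\tag{1}$$

Fix $\theta$ from now on. Let $y_t$ be the outcome at step $t$, and define

$$S_i(t)=\sum_{\substack{t'\le t:\ \text{step }t'\text{ is an}\\ \text{early request for }v_i}}\frac{\gamma_i(x_i-\mu_i)\,y_{t'}}{1+\gamma_iz_iy_{t'}},\qquad S_i=S_i(k).$$

The support of $P_{\theta,x}$ does not depend on $\theta$, and $\sum_iS_i$ is the derivative of the log-likelihood of the run. Therefore

$$\partial_\theta p_\theta(x)=\sum_ia_i(x),\qquad\text{where } a_i(x)=\mathbb E_{\theta,x}[o\,S_i].\tag{2}$$

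Under $P_{\theta,x}$, each $S_i(t)$ is a martingale. It moves only at early requests for $v_i$, and then by at most $4\gamma_i$. No two of these martingales move at the same step, so they are orthogonal. Moreover,

$$\mathbb E_{\theta,x}S_i^2\le16h^2,\qquad\sum_i\mathbb E_{\theta,x}S_i^2\le16T.\tag{3}$$

Bessel's inequality, applied to both coordinates of $o$, now gives

$$\sum_i|a_i(x)|^2\le16h^2\,\mathbb E_{\theta,x}|o|^2\le16h^2.\tag{4}$$

The strategy may concentrate on variables whose early outcomes were unusual. The following lemma limits how unusual they can be.

**Lemma B.1.** *Let $S^*=\max_{i,t}|S_i(t)|$. For every $x$, we have $\mathbb E_{\theta,x}(S^*)^2\le160\,h^2\ln2N$.*

*Proof.* Put $u=4h$. By Kolmogorov's maximal inequality and (3),

$$\sum_i\Pr\big(\max_t|S_i(t)|\ge u\big)\le16T/u^2=N.$$

When $|S_i(t)|$ first reaches $u$, it is at most $2u$. Its later increments have predictable bounds whose squares sum to at most $u^2$. By the maximal Azuma–Hoeffding inequality, the conditional probability that it then moves by $\lambda u$ or more is at most $2e^{-\lambda^2/2}$. Thus

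$$\Pr\big(S^*\ge(2+\lambda)u\big)\le2Ne^{-\lambda^2/2}.$$

Let $Y=\max(0,S^*/u-2)$. Integrating the tail gives

$$\mathbb EY^2\le\int_0^\infty\min(1,2Ne^{-w/2})\,dw=2\ln2N+2.$$

Since $\ln2N\ge\ln 8>2$, we obtain $\mathbb E(S^*)^2\le u^2(8+2\,\mathbb EY^2)\le10u^2\ln2N$. ∎

### B.2 Two runs on one assignment

Draw $x$ from $D$, and then draw two independent runs $\tau,\tau'$ from $P_{\theta,x}$. Each run has its own early requests. Write $o,S_i$ for the quantities of the first run and $o',S_i'$ for those of the second. Define

$$R_i=\mathbb E[S_i\mid\tau,\tau'],\qquad R_i'=\mathbb E[S_i'\mid\tau,\tau'],\qquad I=\sum_i\mathbb ER_i^2.$$

Regard the two runs as one sequence of $2k$ steps. Let $\mathcal F_t$ be the history of outcomes up to step $t$; it does not include $x$. Set $S_i(t)=S_i$ for $t>k$, and put

$$m_i(t)=\mathbb E[x_i\mid\mathcal F_t],\qquad R_i(t)=\mathbb E[S_i\mid\mathcal F_t]=\mathbb E[S_i(t)\mid\mathcal F_t].$$

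The last equality holds because $S_i(t)$ is a martingale given $x$.

The posterior given $\mathcal F_t$ is a product distribution. A step that does not concern $v_i$ changes neither the posterior of $x_i$ nor $S_i(t)$ as a function of $x_i$. So $m_i(t)$ and $R_i(t)$ move only at requests for $v_i$. In particular, the $R_i(t)$ are orthogonal martingales starting at $0$, and

$$\mathbb E\Big(\sum_iR_i\Big)^2=I.\tag{5}$$

**Lemma B.2.** $\ \mathbb E_{x\sim D}|\partial_\theta p_\theta(x)|^2\le16h^2+2I$.

*Proof.* The runs are independent given $x$, so

$$\mathbb E\langle a_i(x),a_j(x)\rangle=\mathbb E[\langle o,o'\rangle S_iS_j'].$$

Given $(\tau,\tau')$, the vectors $o$ and $o'$ are fixed, $S_i$ is a function of $x_i$, and $S_j'$ is a function of $x_j$. For $i\ne j$ these are conditionally independent. Hence

$$\sum_{i\ne j}\mathbb E\langle a_i,a_j\rangle=\mathbb E\bigg[\langle o,o'\rangle\bigg(\Big(\sum_iR_i\Big)\Big(\sum_jR_j'\Big)-\sum_iR_iR_i'\bigg)\bigg].$$

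We have $|\langle o,o'\rangle|\le1$. Exchanging the runs shows that $(R_i)_i$ and $(R_i')_i$ have the same law. By Cauchy–Schwarz and (5), the right-hand side is at most $2I$. Adding the diagonal terms (4) and using (2) proves the lemma. ∎

**Lemma B.3.** $\ I\le861\,h^2T\ln2N$.

*Proof.* We use the following identity. If $y$ is $\pm1$-valued with mean $\beta$, where $|\beta|<1$, then for every bounded random variable $X$,

$$\operatorname{Var}\big(\mathbb E[X\mid y]\big)=\frac{\operatorname{Cov}(X,y)^2}{1-\beta^2}.\tag{6}$$

If $|\beta|=1$, the left-hand side is zero.

Condition on $\mathcal F_{t-1}$, and suppose that step $t$ is a request for $v_i$. Abbreviate $\gamma=\gamma_i$, $m=m_i(t-1)$ and $S=S_i(t-1)$. Let $\beta$ be the conditional mean of the outcome $y_t$.

If the request is early, then $|\beta|\le1/2$. Otherwise $\beta=\gamma m$. In both cases,

$$\operatorname{Var}(x_i)=1-m^2\le\tfrac43(1-\beta^2).\tag{7}$$

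Given $x$, the mean of $y_t$ is an affine function of $x_i$ with slope $\kappa\gamma$, where $\kappa\in\{\theta,1\}$. So $\operatorname{Cov}(x_i,y_t)=\kappa\gamma\operatorname{Var}(x_i)$. By (6) and (7), the increment of $m_i$ has conditional variance at most $\frac43\gamma^2$. Summing over the first run and applying Doob's inequality, we get

$$\sum_i\mathbb E\max_{t\le k}\big(m_i(t)-\mu_i\big)^2\le\tfrac{16}{3}T.\tag{8}$$

Next we bound the increment of $R_i$. Let $e_t=1$ if step $t$ is an early request of the first run, and let $e_t=0$ otherwise. If $e_t=1$, then

$$(S_i(t)-S)\,y_t=\frac{\gamma(x_i-\mu_i)}{1+\gamma z_iy_t},$$

whose mean given $x$ is $\gamma(x_i-\mu_i)$. If $e_t=0$, then $S_i(t)=S$. Since $S_i(t)-S$ has mean zero, it follows that

$$\operatorname{Cov}(S_i(t),y_t)=\kappa\gamma\operatorname{Cov}(S,x_i)+e_t\gamma(m-\mu_i).$$

Also $\operatorname{Cov}(S,x_i)^2\le\mathbb E[S^2\mid\mathcal F_{t-1}]\operatorname{Var}(x_i)$. Using (6), (7), and $|\beta|\le1/2$ when $e_t=1$, we obtain

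$$\mathbb E\big[(R_i(t)-R_i(t-1))^2\mid\mathcal F_{t-1}\big]\le\tfrac83\gamma^2\Big(\mathbb E[S^2\mid\mathcal F_{t-1}]+e_t(m-\mu_i)^2\Big).$$

Now sum over $t$ and take expectations. The factors $\gamma^2$ sum to at most $2T$ over the two runs, and to at most $h^2$ over the early requests for any one variable in the first run. By Lemma B.1 and (8),

$$I\le\tfrac83\Big(2T\,\mathbb E(S^*)^2+\tfrac{16}{3}h^2T\Big)\le\tfrac83\,h^2T\Big(320\ln2N+\tfrac{16}{3}\Big)\le861\,h^2T\ln2N.\qquad∎$$

*Proof of Theorem 3.2(b).* Since $T\ge1$ and $\ln2N>2$, Lemmas B.2 and B.3 give

$$\mathbb E_{x\sim D}|\partial_\theta p_\theta(x)|^2\le1730\,h^2T\ln2N\le42^2\,\frac{T^2\ln2N}{N}$$

for every $\theta$. Substituting into (1) completes the proof. ∎

## Appendix C. Proof of Theorem 5.2

**Parameters.** Take $C$ large enough that $T\ge2304$ and $T\ge6\ln(T/\epsilon)$. Let $L$ be the largest odd integer not exceeding $T/(6\ln(T/\epsilon))$, so that $L\ge T/(18\ln(T/\epsilon))$. Put

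$$\gamma=2\alpha=\frac{36\epsilon}{\sqrt L},\qquad n=\Big\lfloor\frac{T}{2\gamma^2}\Big\rfloor,\qquad r=\Big\lceil\frac{2\ln(L/\epsilon)}{\gamma^2}\Big\rceil,\qquad k=n+Lr.$$

Then $\gamma^2L\le1$, $\ T/4\le n\gamma^2\le T/2$, and $k\gamma^2\le T$. Take $g=1$ and $b=-1$.

Let $\psi(\rho)$ be the probability that $L$ independent signs of mean $\rho$ have positive sum. Writing $L=2j+1$, we have

$$\psi'(\rho)=\frac L2\binom{2j}{j}4^{-j}(1-\rho^2)^j.$$

The standard bounds $(2L)^{-1/2}\le\binom{2j}{j}4^{-j}\le L^{-1/2}$ show that $\psi$ is $(\sqrt L/2)$-Lipschitz. Together with $(1-\gamma^2)^j\ge1/2$, they also give $\psi(\gamma)\ge1/2+\gamma\sqrt L/6$.

**The formula and the strategy.** Choose $J_1,\dots,J_L$ independently and uniformly from $\{1,\dots,n\}$, and choose a uniformly random function $F:\{\pm1\}^L\to\{\pm1\}$. Let $\varphi(x)=F(x_J)$, where $x_J=(x_{J_1},\dots,x_{J_L})$. The strategy has three stages.

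1. It tests each variable once, obtaining $y\in\{\pm1\}^n$.
2. For each $\ell$, it tests $v_{J_\ell}$ a further $r$ times and lets $\hat x_\ell$ be the majority outcome, breaking ties arbitrarily.
3. It guesses $F(\hat x)$ if $\sum_\ell y_{J_\ell}\hat x_\ell>0$, and otherwise makes no guess.

The function $F$ plays no part before the guess. So, with or without a filter, the payoff averaged over $J$ and $F$ equals

$$\Pr\Big(\hat x=x_J\ \text{ and }\ \sum_\ell y_{J_\ell}x_{J_\ell}>0\Big).$$

In both cases $(x,y)$ is independent of $J$. The second event therefore has probability $\mathbb E\psi(\rho)$, where $\rho=\langle x,y\rangle/n$.

**Without a filter.** Here $\mathbb E|\rho-\gamma|\le n^{-1/2}$. By Hoeffding's inequality, $\Pr(\hat x\ne x_J)\le Le^{-r\gamma^2/2}\le\epsilon$. The average payoff is thus at least

$$\frac12+\frac{\gamma\sqrt L}{6}-\frac{\sqrt L}{2\sqrt n}-\epsilon.\tag{9}$$

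**With a filter of attention $N$.** Let $m$ be the posterior mean of $x$ given the filter's randomness and real outcomes at the end of the first stage. These data determine $y$.

The vector $m$ has at most $N$ nonzero entries. By (6), each real test increases $\mathbb E|m|^2$ by at most $\gamma^2$, so $\mathbb E|m|^2\le T$. Hence $\mathbb E|\langle m,y\rangle|\le\sqrt{NT}$.

The posterior is a product distribution, so $\langle x-m,y\rangle$ has conditional mean $0$ and conditional variance at most $n$. It follows that $\mathbb E|\rho|\le(\sqrt{NT}+\sqrt n)/n$. The average payoff is thus at most

$$\frac12+\frac{\sqrt L}{2}\Big(\frac{\sqrt{NT}}{n}+\frac1{\sqrt n}\Big).\tag{10}$$

**Comparison.** If the filter has loss at most $\epsilon$, then (9) exceeds (10) by at most $2\epsilon$. Since $3\epsilon=\gamma\sqrt L/12$, this gives

$$\frac\gamma6\le\frac{\sqrt{NT}}{n}+\frac2{\sqrt n}.$$

Now $\gamma\sqrt n\ge\sqrt T/2\ge24$, so $2/\sqrt n\le\gamma/12$. Therefore

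$$N\ge\frac{\gamma^2n^2}{144\,T}\ge\frac{T}{2304\,\gamma^2}=\Omega\!\left(\frac{T^2}{\epsilon^2\ln(T/\epsilon)}\right).\qquad∎$$

## References

[1] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020. arXiv:2002.10809.

[2] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[3] G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *Journal of the ACM* 69, 2022.

[4] S. Chakraborty, C. Kayal, R. Mittal, M. Paraashar, S. Sanyal and N. Saurabh. On the composition of randomized query complexity and approximate degree. arXiv:2307.03900, 2023.

[5] X. Gabaix. A sparsity-based model of bounded rationality. *Quarterly Journal of Economics* 129, 2014.

[6] R. Gross. Noise sensitivity from fractional query algorithms and the axis-aligned Laplacian. arXiv:2201.10350, 2022.

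[7] G. Kol. Interactive compression for product distributions. *STOC*, 2016.

[8] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability* 4, 1999.

[9] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[10] S. Pednekar and S. Podder. Composition theorem for randomized query complexity. arXiv:2611.08574, 2026.

[11] C. A. Sims. Implications of rational inattention. *Journal of Monetary Economics* 50, 2003.

[12] M. Soloviev and J. Y. Halpern. Information acquisition under resource limitations in a noisy environment. arXiv preprint, 2020.

[13] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.
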